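# The Limits of Black-Box Feedback Refinement for Learning from Aggregated QoE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Chen, Ren and Xu select deep neural networks (DNNs) for a user by learning from paid Quality-of-Experience (QoE) ratings. They bound regret plus solicitation cost by $O(T^{2/3})$. When one rating averages over several selections, they use *feedback refinement*: assign a label to each selection, retrain the predictor, and repeat. This paper determines how far that approach can be improved when the trainer is a black-box loss minimizer over a finite class containing the true QoE function. Sessions are i.i.d., contexts within a session may be dependent, and the class may be quasi-polynomially large in the horizon and the number of training calls. In this model, least-squares refinement with labels in a constant range has linear worst-case regret, even with two DNNs and two selections per rating. With arbitrary labels and per-sample losses, the optimal dependence on the horizon is $T^{4/5}$, or $T^{3/4}$ if ratings are free. When at least $T$ calls are allowed and a rating costs at most 1, our bounds match up to universal constants in all parameters. A trainer that fits differences between DNNs recovers $T^{2/3}$.

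## I. Introduction

An application that runs inference on a user's device can often choose among several DNNs. Bai et al. [1] treat this choice as a contextual bandit in which every rating has a price. They measure performance by the *m-regret*, the sum of learning regret and solicitation cost, and give an $O(T^{2/3})$ bound when each rating concerns one DNN.

In a long session the application switches DNNs, and the user rates the whole session. For this case, Algorithm 3 of [1] turns each aggregated rating into individual labels, passes them to the ordinary training routine `TrainQPN`, and iterates. The authors suggest combining this procedure with their solicitation schemes, but give no regret bound for the combination. We ask whether any method of this kind can retain the rate $T^{2/3}$.

### A. Motivations

*1) Reuse of the trainer:* Refinement changes only the training data, so it can be attached to any predictor. Its natural guarantee would hold for every class that one knows how to train.

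*2) Reduction to regression:* For individual ratings, such a guarantee exists. A black-box least-squares trainer suffices for optimal contextual bandit regret [2], [3]. We show that this stops being true once two rewards are averaged.

### B. Challenges and Contributions

The **first** challenge is that a refinement scheme may invent samples, labels and losses after seeing earlier answers of the trainer. A lower bound must cover all these choices. The **second** is that the ratings carry enough information for the rate $T^{2/3}$, so a purely statistical argument cannot give more. The **third** is that dependent contexts can make individual QoE values unidentifiable, so an algorithm must work without recovering them.

Let there be $M\ge2$ DNNs, $K\ge2$ selections per rating, and a price $\lambda\in[0,1]$ per rating. Allow $Q\ge T$ training calls and classes of size at most $N$, where $\ln N\ge CM\ln^2(QKM)$ for a universal constant $C$. Put
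$$H=KM^2\ln N .$$
In the black-box model of Section III, our contributions are as follows.

1) For least-squares training with labels in $[-L,L]$, $L\ge1$, the minimax m-regret is
$$\Theta\Big(\min\Big\{T,\ T\sqrt{KM/L}+(\lambda H)^{1/5}T^{4/5}+H^{1/4}T^{3/4}\Big\}\Big).\tag{1}$$
The relabeling rule of [1] has $L=3$.

2) Arbitrary per-sample losses remove the term containing $L$ and give no further improvement.

3) A trainer that fits differences between two DNNs attains $O\big((\lambda KM\ln N)^{1/3}T^{2/3}+\sqrt{KMT\ln N}\big)$.

4) For $K=M=2$ and $\lambda=1$, suppose $n_0$ individual ratings are also available, with $\ln N\le n_0\le(\ln N)^{1/3}T^{2/3}$. The optimal rate for per-sample losses becomes $\Theta\big((\ln^2N/n_0)^{1/5}T^{4/5}\big)$.

Section II reviews earlier work and Section III gives the model. Sections IV and V state the lower and upper bounds. Section VI treats mixed feedback, and Section VII concludes. Proofs are in the appendices.

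## II. Related Works

**Bandits with Paid Feedback.** The rate $T^{2/3}$ is optimal for paid observations of individual rewards [4], [5]. Efroni et al. [6] study the corresponding budgeted problem. The lower bounds in these works are statistical.

**Regression Oracles.** The optimal reductions [2], [3] use the inverse-gap weighting of Abe and Long [7]. Extensions to summed rewards, discussed in [8], assume an oracle that fits the sums directly. Carranza et al. [9] use an oracle for reward differences, based on the R-learner [10]. Lee et al. [11] compare pointwise and pairwise losses statistically in offline reward learning. Our upper bounds combine the centering idea of [9], [10], the epoch analysis of [3], convex aggregation [12], and inexact Frank–Wolfe steps [13]. Limits of oracle access are known for online learning [14] and reinforcement learning [15].

**Learning from Aggregated Labels.** The refinement rule of [1] builds on [16]. For bags of independent instances, debiased losses are available [17] and nearly optimal rates are known [18]. Javanmard et al. [19] compare a specific instance-level loss with the bag-level loss. Fish and Reyzin [20] prove computational hardness for particular classes. We know of no earlier tight regret bound covering all relabeling schemes.

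## III. Black-Box Feedback Refinement

### A. System Overview

Session $t\le T$ consists of contexts $\mathbf x_t=(x_t^1,\dots,x_t^K)$ from a countable set $\mathcal X$. The vectors $\mathbf x_t$ are i.i.d. and unaffected by the selections. Their coordinates may be dependent. On seeing $x_t^k$, the scheme selects a DNN $m_t^k\in[M]$.

The mean QoE is an unknown function $f^*:\mathcal X\times[M]\to[-1,1]$. It belongs to a class $\mathcal F$ of at most $N$ such functions. After a session, the scheme may pay $\lambda$ for a rating $r_t\in[-1,1]$. The rating is drawn from a fixed law given that session's contexts and selections, with mean $\frac1K\sum_kf^*(x_t^k,m_t^k)$. The m-regret is
$$\tilde R_T=\mathbb E\Big[\sum_{t=1}^T\frac1K\sum_{k=1}^K\Big(\max_mf^*(x_t^k,m)-f^*(x_t^k,m_t^k)\Big)+\lambda\cdot\#\{\text{solicitations}\}\Big].$$

Throughout, $K,M,N\ge2$, $L\ge1$, $Q\ge 1$ and $\lambda\in[0,1]$. All implied constants are universal, and $C$ denotes a sufficiently large universal constant.

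### B. Trainers

A scheme may be randomized and computationally unbounded. It knows $\mathcal X$ and all numerical parameters, but it accesses $\mathcal F$ only through a trainer. Given a loss, the trainer returns an exact minimizer in $\mathcal F$, which the scheme can evaluate everywhere. Ties are broken by a fixed order that is part of the instance. We consider three kinds of trainer.

- An **$L$-bounded** trainer accepts $\sum_iw_i(f(x_i,m_i)-y_i)^2$ with $w_i\ge0$ and $|y_i|\le L$.
- A **pointwise** trainer accepts $\sum_i\ell_i(f(x_i,m_i))$ for arbitrary real functions $\ell_i$.
- A **pairwise** trainer accepts $\sum_iw_i(f(x_i,m_i)-f(x_i,m_i')-y_i)^2$ with $w_i\ge0$ and $y_i\in\mathbb R$.

The sums may have any finite length and may use contexts that were never observed.

The rule of [1] labels a selection by its current prediction plus the residual of its session. These labels lie in $[-3,3]$. Modeling `TrainQPN` as a black box is a real restriction. It excludes methods that use the network's internals, including the gradient-based exploration bonus of NeuralUCB.

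## IV. Lower Bounds for Feedback Refinement

### A. Arbitrary Pointwise Losses

**Theorem 1** (m-regret with a pointwise trainer). *Suppose $\ln N\ge CM\ln(QTKM)$. For every scheme making at most $Q$ calls to a pointwise trainer, some instance has*
$$\tilde R_T=\Omega\Big(\min\big\{T,\ (\lambda H)^{1/5}T^{4/5}+H^{1/4}T^{3/4}\big\}\Big).$$

*Proof.* See Appendices A and B. ∎

For fixed $M$, the theorem allows the number of calls to be a small power of the class size.

The idea is as follows. Contexts come in pairs with opposite baselines, which cancel in the rating. The DNNs differ by a small amount $\varepsilon$ on top of the baseline. A rating carries information of order $\varepsilon^2$ about these differences, but only $\varepsilon^4$ about any single value of $f^*$. We show that the second quantity governs when a pointwise loss can prefer $f^*$ to a fixed family of decoys. Balancing $\lambda/\varepsilon^4$ against $\varepsilon T$ gives $T^{4/5}$.

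### B. Bounded Labels

**Theorem 2** (m-regret with bounded labels). *Suppose $\ln N\ge CM\ln^2(QTKM)$. For every scheme making at most $Q$ calls to an $L$-bounded trainer, some instance has*
$$\tilde R_T=\Omega\big(T\min\{1,\sqrt{KM/L}\}\big),$$
*even if $\lambda=0$.*

*Proof.* See Appendix C. ∎

Under this assumption, every black-box scheme using the labels of [1] has linear worst-case m-regret, whatever its selection and solicitation rules. The hard instance may depend on $T$.

## V. Optimal Learning with Aggregated QoE

### A. Amplified Feedback Refinement

Suppose $n$ sessions were rated while DNNs were drawn independently from a rule $p(m|x)$. Define
$$\bar f(x,m)=f(x,m)-\sum_{m'}p(m'|x)f(x,m'),\qquad \langle f,g\rangle_{\mathbf x}=\frac1K\sum_{k,m}p(m|x^k)\bar f(x^k,m)\bar g(x^k,m).$$
Let $\langle f,g\rangle_p$ be the expectation of $\langle f,g\rangle_{\mathbf x}$, and let $\langle f,g\rangle_n$ be its average over the $n$ sessions. The associated seminorms are $\|\cdot\|_p$ and $\|\cdot\|_n$. We use the objective
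$$J(f)=\|f\|_n^2-\frac2n\sum_{t,k}r_t\bar f(x_t^k,m_t^k).$$
Its gradient has one coefficient for each triple $i=(t,k,m)$:
$$a_i(f)=\frac2n\Big[\frac{p(m|x_t^k)\bar f(x_t^k,m)}K-r_t\big(\mathbf 1\{m=m_t^k\}-p(m|x_t^k)\big)\Big].$$
The algorithm encodes this gradient in large labels and averages the trainer's answers.

**Algorithm 1: Amplified Feedback Refinement.** Set $\hat f_1=0$. For each epoch $e=1,2,\dots$, consisting of $2^e$ sessions:

1. Set $n_e=\min\{2^e,\lceil H^{1/5}(2^e/\lambda)^{4/5}\rceil\}$, with $n_e=2^e$ if $\lambda=0$. Set $\delta_e=5K/L+32\sqrt{K\ln N/n_e}$ and $\gamma_e=\sqrt{M/\delta_e}$.
2. Let $\Delta_e(x,m)=\max_{m'}\hat f_e(x,m')-\hat f_e(x,m)$. Draw each DNN independently from $p_e(m|x)=1/(\nu(x)+\gamma_e\Delta_e(x,m))$, where $\nu(x)\in[1,M]$ makes the probabilities sum to one.
3. Solicit ratings in the first $n_e$ sessions. They define $J$, with $p=p_e$.
4. At the end of the epoch, set $f_0=0$ and $\omega=5/(n_eM)$. For $j=0,\dots,\lceil\sqrt{n_e}\rceil-1$:
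   - For each $i=(t,k,m)$ with $a_i=a_i(f_j)\ne0$, create $w_i=\lceil|a_i|/\omega\rceil$ copies of $(x_t^k,m)$ with label $-La_i/(\omega w_i)$.
   - Let $g_j$ be the least-squares fit to these data, and set $f_{j+1}=f_j+\frac2{j+2}(g_j-f_j)$.
5. Let $\hat f_{e+1}$ be the last iterate.

**Theorem 3** (m-regret of Algorithm 1). *Algorithm 1 does not use $T$. It makes $O(\sqrt T)$ calls, and at most $T$, to an unweighted $L$-bounded trainer. On every instance,*
$$\tilde R_T=O\big(T\sqrt{KM/L}+(\lambda H)^{1/5}T^{4/5}+H^{1/4}T^{3/4}\big).$$

*Proof.* See Appendix D. ∎

Since $\tilde R_T\le3T$ always, Theorems 1–3 prove (1) for $Q\ge T$ and $\ln N\ge CM\ln^2(QKM)$. Taking $L=KMT$ gives the matching bound for pointwise trainers.

### B. Training on Differences

**Proposition 1** (m-regret with a pairwise trainer). *There is a scheme making $O(\log T)$ calls to a pairwise trainer such that, on every instance,*
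$$\tilde R_T=O\big((\lambda KM\ln N)^{1/3}T^{2/3}+\sqrt{KMT\ln N}\big).$$

*Proof.* See Appendix D. ∎

This adapts [9] to paid, aggregated ratings. It shows that the larger exponents in Theorem 1 are caused by the form of the training loss.

## VI. Learning with Mixed Feedback

The experiments in [1] indicate that individual ratings help refinement. To quantify this, give the scheme $n_0$ free independent triples $(x,m,r)$ before the first session. Here $x$ is a uniformly chosen context of an independent session, $m$ is uniform, and $r\in[-1,1]$ has conditional mean $f^*(x,m)$.

**Theorem 4** (m-regret with mixed feedback). *Let $K=M=2$, $\lambda=1$, $Q\ge T$ and $\ln N\ge C\ln(2Q)$. Suppose $\ln N\le n_0\le(\ln N)^{1/3}T^{2/3}$. The minimax m-regret with at most $Q$ pointwise calls is*
$$\Theta\big((\ln^2N/n_0)^{1/5}\,T^{4/5}\big).$$

*Proof.* See Appendix E. ∎

In the proof, $n\ge n_0$ aggregated ratings and $n_0$ individual ones together act like $\sqrt{nn_0}$ individual ratings. For $n_0=T^a$ and polylogarithmic $\ln N$, the exponent is $(4-a)/5$. It reaches $2/3$ only at $a=2/3$, where the individual ratings alone suffice.

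## VII. Conclusion

We determined the minimax m-regret of black-box feedback refinement for sufficiently large finite classes. Labels in a constant range give linear regret. Amplified labels give $T^{4/5}$, and no pointwise loss does better. Fitting differences between DNNs restores $T^{2/3}$. The lower bounds are worst-case statements and use dependence within a session. They leave open how refinement behaves on a particular network architecture.

## Appendix A: The Hard Instances

Fix an integer $A\ge1$ and an amplitude $\beta\in(0,1]$. Put
$$\varepsilon=\frac\beta A,\qquad \eta=\frac{2\varepsilon}{AKM},\qquad \mathcal Z=\varepsilon\cdot\{-A,\dots,A\}.$$
Let $u$ be the least power of two with $u\ge(TK)^2$, and let $d=u|\mathcal Z|$.

**Contexts.** Take $\mathcal X=([u]\times\{\pm1\})\cup\{\bot\}$. A session draws $\lfloor K/2\rfloor$ independent uniform *scenes* $i\in[u]$ and shows both $(i,+1)$ and $(i,-1)$ for each. If $K$ is odd, it also shows $\bot$. All functions below vanish at $\bot$.

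**QoE function.** Let the $B_i$ be independent and uniform on $\{-A,\dots,A\}$, and let $\tau(z)=\max\{0,1-|z|/A\}$. Given $B$, draw independent variables $h_{i,s,m}$. Each equals $+1$ or $-1$ with probability $\tau(B_i)/(2M)$ apiece, and is $0$ otherwise. Set
$$f^*((i,s),m)=\varepsilon(sB_i+h_{i,s,m})\in\mathcal Z .$$
Ratings take values $\pm1$. The baselines cancel, so the mean rating is $\varepsilon/K$ times the sum of the selected $h$'s.

For each of the $2M$ pairs $c=(s,m)$, call $Z^c=(f^*((i,s),m))_{i\in[u]}$ a *column*. Its entries are i.i.d. with a symmetric law $\mu$ that does not depend on $c$. For integers $|z|\le A$,
$$\mu(\varepsilon z)\ge\frac1{2(2A+1)},\qquad \mathbb E\big[h_{i,c}\mathbf 1\{Z_i^c=\varepsilon z\}\big]=\frac{\tau(z-1)-\tau(z+1)}{2M(2A+1)} .$$
Given $B$, the $h$'s are independent and centered. Since $\tau$ is $1/A$-Lipschitz, we obtain
$$\big|\mathbb E[h_{i,c}\mid Z_i^c]\big|\le\frac2{AM},\qquad \mathbb E[h_{i,c'}\mid Z_i^c]=0\quad(c'\ne c).\tag{2}$$

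**Shadow run.** We will choose a deterministic family $\mathcal F_0$ of decoys and use $\mathcal F=\mathcal F_0\cup\{f^*\}$, with ties broken in favor of $\mathcal F_0$. Say that $f^*$ *wins* a call if its loss is strictly smaller than that of every decoy.

Fix an integer $n\ge0$. In the *shadow run*, calls are answered by the trainer for $\mathcal F_0$, and solicitations after the $n$-th receive the answer $+1$.

With probability at least $1/2$, all drawn scenes are distinct. Condition on such a context sequence and on the scheme's random seed. The vector $\mathbf r$ of genuine ratings then determines the whole shadow run. For a genuinely rated session $t$ and $c=(s,m)$, let $I_{t,c}$ be the set of its scenes $i$ for which $m$ was selected at $(i,s)$. Put $n_c=\sum_t|I_{t,c}|$, so that $\sum_cn_c\le nK$.

**Lemma 1** (Posterior of a column). *Given $\mathbf r$, the density of $Z^c$ with respect to $\mu^u$ is*
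$$\prod_t\Big(1+\sum_{i\in I_{t,c}}\alpha_i(z_i)\Big),\qquad\text{where }\ \mathbb E_\mu\alpha_i=0,\quad|\alpha_i|\le\eta .$$

*Proof.* Given $(B,h)$, the likelihood of $\mathbf r$ is proportional to $\prod_t(1+r_t\frac\varepsilon K\sum_kh_{x_t^k,m_t^k})$, where $h_{\bot,m}=0$. Different factors involve different scenes, so the conditional expectation given $Z^c$ factorizes. By (2), it has the stated form with $\alpha_i(z)=r_t\frac\varepsilon K\mathbb E[h_{i,c}\mid Z_i^c=z]$. The product has mean one under $\mu^u$. ∎

**Lemma 2** (Reduction to the shadow run). *Let $n=T$, or let $\lambda>0$ and $n=\lfloor2\varepsilon T/\lambda\rfloor$. Suppose that, for every conditioning as above and every $\mathbf r$, the conditional probability that $f^*$ wins some shadow call is at most $1/48$. Then $\tilde R_T\ge\varepsilon T/48$ for some $f^*$.*

*Proof.* In the shadow run, a session's selections are independent of the variables $(B,h)$ of its scenes. The expected loss at a context other than $\bot$ is therefore $\varepsilon\,\mathbb E\max_mh_{i,s,m}$. With $q=\tau(B_i)/(2M)$,
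$$\mathbb E[\max_mh_{i,s,m}\mid B_i]=1-(1-q)^M-q^M\ge Mq-\tfrac12(Mq)^2\ge\tfrac38\tau(B_i).$$
Also $\mathbb E\tau(B_i)=A/(2A+1)\ge1/3$, and at least two thirds of the contexts differ from $\bot$. So the expected learning regret of the shadow run is at least $\varepsilon T/12$.

Couple the real and shadow runs. They agree until $f^*$ wins a call or the $(n+1)$-th solicitation occurs. Learning regret always lies in $[0,2\varepsilon T]$. If the real run makes $n'$ solicitations, its conditional m-regret is at least
$$\frac{\varepsilon T}{12}-2\varepsilon T\Big(\frac1{48}+\Pr[n'>n]\Big)+\lambda(n+1)\Pr[n'>n]\ge\frac{\varepsilon T}{24}.$$
The last step holds because either $n'>n$ is impossible or $\lambda(n+1)\ge2\varepsilon T$. Sequences with a repeated scene contribute a nonnegative amount. Hence the average m-regret over $f^*$ is at least $\varepsilon T/48$. ∎

## Appendix B: Proof of Theorem 1

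Take $\beta=1$ and
$$\varepsilon_0=\min\big\{1,\max\{(H/T)^{1/4},(\lambda H/T)^{1/5}\}\big\},\qquad A=\lceil3/\varepsilon_0\rceil .$$
Then $\varepsilon_0/4\le\varepsilon\le\varepsilon_0/3$ and $\ln d=O(\ln(TK))$. Set $n=T$ if the first term attains the maximum, and $n=\lfloor2\varepsilon T/\lambda\rfloor$ otherwise. In both cases $\varepsilon^4n\le H/81$.

**Decoys.** We use nets in the sense of [21]. A separable function $\ell(z)=\sum_i\ell_i(z_i)$ on $\mathcal Z^u$ is linear in the one-hot encoding of $z$ in $\mathbb R^d$. By Sauer's lemma for halfspaces, the number of distinct sets $\{z:\ell(z)<v\}$ is at most $(|\mathcal Z|^u+1)^{d+1}\le e^{2d^2}$.

A sample of $3d^22^j$ points from $\mu^u$ misses a given set of measure above $2^{-j}$ with probability at most $e^{-3d^2}$. Hence, for each integer $j\ge0$, there is a set $G_j$ of at most $3d^22^j$ points such that
$$\mu^u\{z:\ell(z)<\min_{G_j}\ell\}\le2^{-j}\quad\text{for every separable }\ell.\tag{3}$$

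Put $S=\lfloor2\eta^2nK+2M(2\log_2(96MQ)+1)\rfloor$. Let $\mathcal F_0$ be the union of the products $\prod_cG_{j_c}$ over nonnegative integers with $\sum_cj_c\le S$. Here a function is identified with its columns. There are at most $2^{S+2M}$ such tuples $(j_c)$, so $|\mathcal F_0|\le4^S(6d^2)^{2M}$. Since $\eta^2nK=4\varepsilon^4n/(KM^2)\le\frac4{81}\ln N$,
$$\ln|\mathcal F|\le\tfrac12\ln N+O(M\ln(QTKM))\le\ln N .$$

**The true function rarely wins.** Fix $\mathbf r$, and hence all shadow calls. Choose
$$j_c=\lceil2\eta^2n_c+2\log_2(96MQ)\rceil .$$
These integers sum to at most $S$. Up to a constant, a pointwise loss is a sum of separable functions of the columns. If $f^*$ wins, some column $Z^c$ must therefore have strictly smaller loss than every member of $G_{j_c}$.

The density in Lemma 1 has second moment $\prod_t(1+\sum_{i\in I_{t,c}}\mathbb E_\mu\alpha_i^2)\le e^{\eta^2n_c}$. By Cauchy–Schwarz and (3), the posterior probability of this event for one call and one column is at most
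$$\big(2^{-j_c}e^{\eta^2n_c}\big)^{1/2}\le\frac1{96MQ}.$$
A union bound over $Q$ calls and $2M$ columns verifies the hypothesis of Lemma 2. Thus $\tilde R_T\ge\varepsilon_0T/192$ on some instance. ∎

## Appendix C: Proof of Theorem 2

If $\sqrt{KM/L}<T^{-1/4}$, the claim follows from Theorem 1. Otherwise take $\beta=1$, $n=T$ and $A=\lceil11\max\{1,\sqrt{L/(KM)}\}\rceil$. Then $\eta\le1/(60L)$ and $\ln d=O(\ln(TK))$. Let $\kappa=\lceil\ln(192MQ)\rceil$.

**Decoys.** Fix a $u\times u$ Hadamard matrix. Let $G$ contain all vectors built in three steps:

1. Split $[u]$ into at most $8\kappa$ intervals.
2. On each interval, copy the corresponding entries of some row, multiplied by a common factor $\pm\frac12$.
3. Overwrite at most $300\kappa$ entries with elements of $\mathcal Z$.

Then $\ln|G|=O(\kappa\ln d)$, so $\mathcal F_0=G^{2M}$ gives $|\mathcal F|\le N$. If $u\le300\kappa$, then $f^*\in\mathcal F_0$ and it never wins. Assume $u>300\kappa$.

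**An exponential moment bound.** Fix $\mathbf r$ and a column $Z=Z^c$. For functions $\xi_i$ on $\mathcal Z$ with $\max\xi_i-\min\xi_i\le o_i$,
$$\mathbb E\big[e^{\sum_i\xi_i(Z_i)}\mid\mathbf r\big]\le\prod_ie^{\eta o_i/2}\,\mathbb E_\mu e^{\xi_i}.\tag{4}$$
To see this, let $\mathbb E_\theta$ denote expectation under the law proportional to $e^{\theta\xi_i}\mu$. The derivative of $\mathbb E_\theta\alpha_i$ in $\theta$ is $\mathrm{Cov}_\theta(\alpha_i,\xi_i)$, whose absolute value is at most $\eta o_i/2$. Hence $|\mathbb E_1\alpha_i|\le\eta o_i/2$. By Lemma 1, the left side of (4) equals $\prod_i\mathbb E_\mu e^{\xi_i}\cdot\prod_t(1+\sum_{i\in I_{t,c}}\mathbb E_1\alpha_i)$, and (4) follows.

Now fix a call. After merging repeated points, minimizing its loss on this column means maximizing
$$\Psi(z)=\sum_i\psi_i(z_i),\qquad\psi_i(z)=2v_iz-w_iz^2,\qquad|v_i|\le Lw_i .$$
The oscillation of $\psi_i$ is at most $\rho_i=w_i+4|v_i|\le5Lw_i$.

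As in [22], we treat large and small coefficients separately. Let $I$ index the $300\kappa$ largest $\rho_i$, and put
$$\rho=\min_{i\in I}\rho_i,\qquad W=\sum_{i\notin I}w_i,\qquad V=\sum_{i\notin I}v_i^2,\qquad P=\sum_{i\in I}\max_{\mathcal Z}\psi_i .$$

**A good decoy.** Give each $i\notin I$ mass $v_i^2\le\rho^2/16$, and each $i\in I$ mass zero. Scan $[u]$, closing an interval as soon as its mass exceeds $V/(8\kappa)$. This gives at most $8\kappa$ intervals, with masses $V_j\le V/(8\kappa)+\rho^2/16$.

By Parseval's identity, on interval $j$ some signed row $\sigma$ satisfies $\sum v_i\sigma_i\ge\sqrt{V_j}$, where the sum runs over the interval's indices outside $I$. For $V>0$,
$$\sum_j\sqrt{V_j}\ge\frac V{\sqrt{V/(8\kappa)}+\rho/4}\ge\sqrt{8\kappa V}-2\kappa\rho ,$$
and the final bound is trivial for $V=0$. Overwriting $I$ with the best symbols gives
$$\max_G\Psi\ge P-W/4+\sqrt{8\kappa V}-2\kappa\rho.\tag{5}$$

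**The true column outside $I$.** The law $\mu$ is centered and has second moment at least $1/3$, so $\mathbb E_\mu\psi_i\le-w_i/3$. Apply (4) to positive multiples of the $\psi_i$, together with Hoeffding's lemma and Markov's inequality. With probability at least $1-e^{-\kappa}$,
$$\sum_{i\notin I}\psi_i(Z_i)\le-\frac W3+\frac\eta2\sum_{i\notin I}\rho_i+\Big(\frac\kappa2\sum_{i\notin I}\rho_i^2\Big)^{1/2}.$$
The second term is at most $W/24$. The third is at most
$$\sqrt{\kappa\rho W/2}+\sqrt{8\kappa V}\le W/24+3\kappa\rho+\sqrt{8\kappa V}.$$
Therefore
$$\sum_{i\notin I}\psi_i(Z_i)\le-W/4+\sqrt{8\kappa V}+3\kappa\rho.\tag{6}$$

**The true column on $I$.** Call $i\in I$ *bad* if $|Z_i|\ge1/2$ and $v_iZ_i\le0$. A bad index has $\psi_i(Z_i)\le-\rho/4\le\max_{\mathcal Z}\psi_i-\rho/4$.

Under $\mu$, each index is bad with probability at least $1/8$. Indeed, $B_i$ has a prescribed sign and magnitude at least $A/2$ with probability at least $1/4$, and then $h_{i,c}=0$ with probability at least $1/2$. If $Y$ counts the bad indices, (4) gives
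$$\mathbb E[e^{-Y}\mid\mathbf r]\le\exp\Big(-300\kappa\Big(\frac{1-e^{-1}}8-\frac1{120}\Big)\Big)\le e^{-21\kappa}.$$
So $Y\ge20\kappa$ with probability at least $1-e^{-\kappa}$, and then $\sum_{i\in I}\psi_i(Z_i)\le P-5\kappa\rho$.

Adding (6) and comparing with (5) shows that $\Psi(Z)\le\max_G\Psi$ with probability at least $1-2e^{-\kappa}$. Thus $f^*$ wins some call with probability at most $4MQe^{-\kappa}\le1/48$. Lemma 2 completes the proof. ∎

## Appendix D: Proofs of Theorem 3 and Proposition 1

We use the following form of Bernstein's inequality. Suppose each of $Y_1,\dots,Y_{N'}$ is an average of $n$ i.i.d. centered variables bounded by $b$ in absolute value, and the summands of $Y_j$ have variance at most $\sigma_j^2$. Then
$$\mathbb E\max_j(Y_j-s\sigma_j^2)\le\frac{\ln N'}{sn}\qquad(0<s\le1/b).\tag{7}$$
Indeed, $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{sn(Y_j-s\sigma_j^2)}\le1$, and Jensen's inequality gives (7).

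**Lemma 3** (Error of a mixture). *In the setting of Section V-A, let $\pi$ be a data-dependent distribution on $\mathcal F$ with mean $f_\pi$. For every fixed $\theta\in(0,1]$,*
$$\mathbb E\|f_\pi-f^*\|_p^2\le\mathbb E\Big[J(f_\pi)-J(f^*)+\frac\theta2\,\mathbb E_{f\sim\pi}\|f-f^*\|_p^2\Big]+\frac{32K\ln N}{\theta n}.$$

*Proof.* For $g,g'\in\mathcal F-f^*$, define
$$\Xi(g)=\frac1n\sum_{t,k}r_t\bar g(x_t^k,m_t^k)-\langle f^*,g\rangle_n,\qquad Y(g,g')=\langle g,g'\rangle_p-\langle g,g'\rangle_n .$$
Let $f^*+g$ and $f^*+g'$ be independent draws from $\pi$. Expanding the squares gives
$$\|f_\pi-f^*\|_p^2=J(f_\pi)-J(f^*)+2\,\mathbb E_\pi\Xi(g)+\mathbb E_{\pi\otimes\pi}Y(g,g').$$

Given the contexts, the selections are independent. For fixed $g$, the variable $r_t\sum_k\bar g(x_t^k,m_t^k)$ therefore has conditional mean $\langle f^*,g\rangle_{\mathbf x_t}$ and conditional second moment at most $K\langle g,g\rangle_{\mathbf x_t}$.

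So the summands of $\Xi(g)$ are centered, are bounded by $8K$, and have variance at most $K\|g\|_p^2$. Those of $Y(g,g')$ are centered, are bounded by $8$, and have variance at most $4\|g\|_p^2$. Apply (7) with $s=\theta/(8K)$ and $s=\theta/16$, respectively, and use $16K+32\le32K$. ∎

**One epoch.** For $f$ with values in $[-1,1]$, we have $\sum_i|a_i(f)|\le2+4K\le5K$. There are $n_eKM$ triples, so $\omega\sum_iw_i\le10K$. All labels lie in $[-L,L]$.

Write $g(i)=g(x_t^k,m)$. After multiplication by $\omega/(2L)$ and removal of a constant, the training loss is
$$\sum_ia_ig(i)+\frac\omega{2L}\sum_iw_ig(i)^2 .$$
The second term lies in $[0,5K/L]$. Hence $\sum_ia_ig_j(i)\le\sum_ia_if^*(i)+5K/L$.

Put $E_j=J(f_j)-J(f^*)-5K/L$. The function $J$ is a convex quadratic and $\|g_j-f_j\|_n^2\le4$, so
$$E_{j+1}\le\frac j{j+2}E_j+\frac{16}{(j+2)^2}.$$
By induction,
$$E_j\le16/(j+2)\qquad(j\ge1).\tag{8}$$

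For $j\ge1$, the iterate $f_j$ is a mixture of members of $\mathcal F$. Apply Lemma 3 conditionally on earlier epochs, with $\|f-f^*\|_p^2\le4$ and $\theta=4\sqrt{K\ln N/n_e}$. This gives
$$\mathbb E\,\mathrm{err}_e\le\delta_e,\qquad\text{where }\ \mathrm{err}_e=\|\hat f_{e+1}-f^*\|_{p_e}^2.\tag{9}$$
If $\theta>1$, then (9) holds because $\mathrm{err}_e\le4$.

**From error to regret.** Let $x$ be a uniformly chosen context of a fresh session. For a selection rule $q$, let $R(q)$ be its learning regret per session, and let $R_e(q)=\mathbb E_x\sum_mq(m|x)\Delta_e(x,m)$. Then $R_e(p_e)\le M/\gamma_e$. Define
$$s_e=\sup_q\big(R_e(q)-2R(q)\big),\qquad b_e=2\gamma_e\mathrm{err}_e+\frac M{8\gamma_e}.$$
Note that $s_1=0$.

Let $\bar g$ be $\hat f_{e+1}-f^*$ centered under $p_e$, and put $D(q)=\mathbb E_x\sum_mq(m|x)\bar g(x,m)$. Since $1/p_e\le M+\gamma_e\Delta_e$, Cauchy–Schwarz and the AM–GM inequality give
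$$|D(q)|\le\sqrt{\mathrm{err}_e\,(M+\gamma_eR_e(q))}\le b_e+\frac{R_e(q)}8\le b_e+\frac{s_e}8+\frac{R(q)}4 .$$
Let $q^*$ and $\hat q$ be greedy for $f^*$ and $\hat f_{e+1}$. The centering cancels in differences, so
$$R_{e+1}(q)=R(q)-R(\hat q)+D(\hat q)-D(q),\qquad R(q)\le R_{e+1}(q)+D(q)-D(q^*).$$
It follows that
$$s_{e+1}\le2b_e+\frac{s_e}4,\qquad R(p_{e+1})\le\frac43\Big(\frac M{\gamma_{e+1}}+2b_e+\frac{s_e}4\Big).$$

Put $\phi_e=\sqrt{M\delta_e}=M/\gamma_e$. By (9), $\mathbb Eb_e\le17\phi_e/8$. Also $\phi_e\le2\phi_{e+1}$, because $n_{e+1}\le2n_e$. Induction yields $\mathbb Es_e\le17\phi_e$, and then $\mathbb ER(p_e)\le24\phi_e$. For $e=1$, the latter follows from $R\le2$.

Epoch $e$ therefore costs at most $24\cdot2^e\phi_e+\lambda n_e$, which is
$$O\big(2^e\sqrt{KM/L}+H^{1/4}2^{3e/4}+(\lambda H)^{1/5}2^{4e/5}\big).$$
Sum over the epochs with $2^e\le T+1$. Each completed epoch uses $\lceil\sqrt{n_e}\rceil\le\lceil2^{e/2}\rceil\le2^e$ calls. This proves Theorem 3. ∎

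**Proof of Proposition 1.** Suppressing $x$, we have
$$\mathrm{Var}_pf=\sum_{m<m'}p(m)p(m')(f(m)-f(m'))^2,\qquad\bar f(m)=\sum_{m'}p(m')(f(m)-f(m')).$$
Since $p_e>0$, completing squares writes $J$ as a pairwise loss plus a constant. Replace steps 4–5 by one call minimizing $J$ over $\mathcal F$. Lemma 3, with a point mass and $\theta=1$, gives (9) with $\delta_e=64K\ln N/n_e$.

Use this $\delta_e$ and $n_e=\min\{2^e,\lceil(KM\ln N)^{1/3}(2^e/\lambda)^{2/3}\rceil\}$. The preceding argument again bounds the cost of epoch $e$ by $24\cdot2^e\phi_e+\lambda n_e$, now with $\phi_e=8\sqrt{KM\ln N/n_e}$. Summation gives the claim. ∎

## Appendix E: Proof of Theorem 4

Put $\varepsilon_0=(\ln^2N/(n_0T))^{1/5}$. The assumptions imply $n_0\le\varepsilon_0T\le T$ and $\varepsilon_0\le\sqrt{\ln N/n_0}$.

**Lower bound.** Use Appendix A with
$$\beta^2=\frac{\ln N}{50n_0},\qquad A=\lceil8\beta/\varepsilon_0\rceil,\qquad n=\lfloor2\varepsilon T\rfloor .$$
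Since $8\beta\ge\varepsilon_0$, we have $\varepsilon_0/16\le\varepsilon\le\varepsilon_0/8$. Also $\ln d=O(\ln(2T))$.

Let the individual ratings take values $\pm1$, and include them in $\mathbf r$. At most $2T$ scenes are now drawn, so they are still distinct with probability at least $1/2$. Condition also on the contexts and DNNs of the individual samples. The proof of Lemma 2 is unchanged.

An individual rating $r$ at scene $i$ multiplies the density in Lemma 1 by $1+r\,\mathbb E[f^*(x,m)\mid Z_i^c]$. The added term is centered and bounded by $\beta$. The density thus has second moment at most $\exp(\eta^2n_c+\beta^2n_0)$.

Repeat Appendix B, adding $2\beta^2n_0$ inside the ceiling defining each $j_c$ and $8\beta^2n_0$ inside the floor defining $S$. Here $\eta=\varepsilon^2/(2\beta)$, so
$$2\eta^2nK+8\beta^2n_0\le\frac{2\varepsilon^5T}{\beta^2}+\frac8{50}\ln N\le\frac15\ln N .$$
Hence $|\mathcal F|\le N$ still holds, and Lemma 2 gives $\tilde R_T=\Omega(\varepsilon_0T)$.

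**Upper bound.** Let $\|g\|_2^2=\mathbb E\,g(x,m)^2$ under the law of the individual samples, and let $f^\circ$ be their least-squares fit. The excess squared loss of $f$ is bounded by $4$, has mean $\|f-f^*\|_2^2$, and has variance at most $16\|f-f^*\|_2^2$. So (7) gives
$$\mathbb E\|f^\circ-f^*\|_2^2=O(\ln N/n_0).$$

Select DNNs uniformly and solicit ratings in the first $n=\lceil\varepsilon_0T\rceil$ sessions. Let $\|g\|_{2,n}^2$ be the average of $g^2$ over their contexts and both DNNs. We have $\|g\|_p\le\|g\|_2$, and (7) applied to $g^2$ gives
$$\mathbb E\max_{f\in\mathcal F}\big(\|f-f^*\|_2^2-2\|f-f^*\|_{2,n}^2\big)=O(\ln N/n).\tag{10}$$

Set $\theta=\sqrt{n_0/n}\le1$. Starting from the point mass at $f^\circ$, run $n-1$ Frank–Wolfe steps, with step sizes $2/(j+2)$, on
$$\Phi(\pi)=J(f_\pi)+2\theta\,\mathbb E_{f\sim\pi}\|f-f^\circ\|_{2,n}^2 .$$
Each step minimizes $\sum_ia_if(i)+2\theta\|f-f^\circ\|_{2,n}^2$ over $\mathcal F$, which is one pointwise call. The penalty is linear in $\pi$, so the argument for (8) gives
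$$\Phi(\pi)\le J(f^*)+2\theta\|f^*-f^\circ\|_{2,n}^2+16/n .$$

Combine this with Lemma 3, (10), and $\|f-f^*\|_{2,n}^2\le2\|f-f^\circ\|_{2,n}^2+2\|f^\circ-f^*\|_{2,n}^2$. Since $f^\circ$ is independent of the $n$ sessions,
$$\mathbb E\|f_\pi-f^*\|_p^2\le4\theta\,\mathbb E\|f^\circ-f^*\|_2^2+O\Big(\frac{\ln N}{\theta n}\Big)=O\Big(\frac{\ln N}{\sqrt{nn_0}}\Big)=O(\varepsilon_0^2).$$

In the remaining sessions, act greedily for $f_\pi$ and solicit nothing. With two DNNs, this loses at most $2\|f_\pi-f^*\|_p$ per session. The m-regret is at most $3n+O(\varepsilon_0T)=O(\varepsilon_0T)$, and the scheme uses $n\le Q$ calls. ∎
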